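# An Efficient Approximation Scheme for Fair Allocation of Unit-Size Resources to Heterogeneous Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Indivisible unit-size resources of different costs are to be shared among tasks with different demands. The goal is to minimize the largest ratio between what a task pays and what it would pay if it were alone. Mukherjee et al. proved this problem strongly NP-hard and approximated it within $2+O(\epsilon)$. We give a deterministic $(1+\epsilon)$-approximation that runs in time $2^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$ on inputs of length $L$. This is an efficient polynomial-time approximation scheme (EPTAS), and no fully polynomial scheme exists unless P = NP. We also allow the isolation costs to be replaced by arbitrary positive weights, which gives makespan minimization on uniformly related machines with cardinality constraints. For that problem we give a PTAS, and we prove that there is no EPTAS unless FPT = W[1].**

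***Keywords*—Resource allocation, Approximation scheme, Cardinality constraints, Mixed integer programming, Parameterized hardness**

## I. Introduction

A task that has a pool of resources to itself takes the cheapest ones that meet its demand. When several tasks share the pool, as the tenants of a data center do, some of them must accept more expensive resources. Mukherjee et al. [11] measure the burden on a task by the factor by which its cost rises, and they seek the allocation that minimizes the largest such factor.

Their main theorem is a $2+O(\epsilon)$ approximation for unit-size resources. Their linear program has integrality gap 2, so a better rounding of it cannot help. In this paper we reach the ratio $1+\epsilon$ under the same assumptions.

### A. Problem Definition and System Model

There is a set $\mathcal P$ of tasks and a set $\mathcal E$ of unit-size resources. Task $j$ has an integer demand $D_j\ge1$ and a rational weight $W_j>0$. Resource $i$ has a rational cost $c_i\ge0$. We put $N=\sum_jD_j$ and assume $N\le|\mathcal E|$. The resources are listed explicitly, and $L$ is the length of the input.

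An *allocation* gives each task $j$ its own set of $D_j$ resources, whose total cost is denoted by $C_j$. The *weighted allocation problem* is to minimize
$$\gamma=\max_{j\in\mathcal P}C_j/W_j .$$
An instance is *regular* if tasks with equal demands have equal weights.

In the *fair allocation problem* of [11], costs are positive and $W_j$ is the *isolation cost* $I_j$, the sum of the $D_j$ smallest costs. Since $I_j$ depends only on $D_j$, every fair allocation instance is regular.

The weighted problem is also a scheduling problem. Read task $j$ as a machine of speed $W_j$ that accepts at most $D_j$ jobs, and read costs as job lengths. To pass from "at most" to "exactly", cap each $D_j$ at the number of jobs and add jobs of length zero.

### B. Related Work

To our knowledge, the best earlier ratio for both problems is 2. It follows from the algorithm of Saha and Srinivasan [12] for unrelated machines with hard bounds on the number of jobs. Better ratios are known when all weights are equal. Kellerer and Kotov [9] obtained $3/2$ in that case, and Chen, Jansen, Luo and Zhang [1] obtained an EPTAS. The latter is the result closest to ours. It applies to fair allocation only when all demands are equal, because different demands have different isolation costs.

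Without cardinality constraints, uniformly related machines admit a PTAS, by Hochbaum and Shmoys [4], and an EPTAS, by Jansen [5]; see [6] for a faster scheme. We borrow several ideas from this literature:

- Dynamic programming over scales comes from [4]. Epstein and Levin [3] use it to link mixed integer programs.
- Jansen [5] keeps configuration variables integral only at the top scales, bounds their support using [2], and moves rounding leftovers to much faster machines.
- Chen et al. [1] also place large jobs by a mixed integer program under cardinality constraints.
- Our last rounding step is that of Shmoys and Tardos [13], on which [11] also builds.

The obstacle in our setting is that a task cannot simply give away a leftover resource. It needs a cheap one in return, and there may be none. We show that a constant-size reserve of cheap resources suffices for all such trades, because the trades replenish it. At a scale where no such reserve exists, the instance can be cut along an interface with a short description.

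### C. Our Contributions

All results concern unit-size resources, and $0<\epsilon\le1/2$.

1) Fair allocation, and more generally every regular instance, has a deterministic $(1+\epsilon)$-approximation in time $2^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$ (Theorem 10). This is the main result.

2) With arbitrary weights, the same ratio is achieved in time $2^{\mathrm{poly}(1/\epsilon)}L^{O((1/\epsilon)\log(1/\epsilon))}$ (Theorem 9).

3) With arbitrary weights there is no EPTAS unless FPT = W[1], even when all demands are at most 3 (Theorem 1). Under that assumption, regularity cannot be dropped from the first result.

### D. Organization of the Paper

Section II proves the lower bound and is independent of the rest, including its notation. Section III defines subproblems called blocks and writes a mixed integer linear program (MILP) for each. Section IV rounds this program. Section V joins the blocks into the two approximation schemes, and Section VI lists open questions.

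## II. W[1]-Hardness for Arbitrary Weights

The reduction in [11, Theorem 1] produces fair allocation instances with equal isolation costs and polynomially bounded integer costs. A fully polynomial scheme would solve them exactly, so none exists unless P = NP. Arbitrary weights allow a stronger conclusion.

**Theorem 1:** Unless FPT = W[1], the weighted allocation problem has no $(1+\epsilon)$-approximation running in time $f(1/\epsilon)L^{O(1)}$ for any computable $f$, even when all demands are at most 3.

*Proof:* In Unary Bin Packing we are given positive integers $a_1,\dots,a_n\le A$ in unary, and we ask whether they fit into $k$ bins of capacity $A$. This problem is W[1]-hard with parameter $k$ [7]. We first translate it into a system of rules in the style of a Petri net.

*The rules.* A rule $\tau$ has one input *place* $\mathrm{in}(\tau)$ and a multiset of at most two output places. We write $\mathrm{out}_\tau(p)$ for the multiplicity of $p$ among its outputs. Let $s$ be the bit length of $A$, and let $\alpha_{t,1},\dots,\alpha_{t,s}$ be the bits of $a_t$, most significant first. For each item $t$, each bin $b$ and each $0\le i<s$, create the rules

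$$S_t\to U^b_{t,0},\qquad U^b_{t,i}\to U^b_{t,i+1}+\alpha_{t,i+1}V^b_{t,i+1},\qquad V^b_{t,i}\to2V^b_{t,i+1},\qquad X^b_{t,i}\to X^b_{t,i+1},$$
$$U^b_{t,s}\to\emptyset,\qquad V^b_{t,s}\to X^b_{t+1,0},\qquad X^b_{t,s}\to X^b_{t+1,0},\qquad X^b_{n+1,0}\to\emptyset .$$

Each place other than the $S_t$ is the input of exactly one rule. Put $m_p=1$ for the places $S_t$, and $m_p=0$ otherwise. We look for integers $0\le z_\tau\le A$ such that
$$\sum_{\tau:\,\mathrm{in}(\tau)=p}z_\tau\ \ge\ m_p+\sum_\tau \mathrm{out}_\tau(p)\,z_\tau\qquad\text{for every place }p.\tag{1}$$

A packing gives a solution with equality throughout. If item $t$ is in bin $b$, use the rule $S_t\to U^b_{t,0}$ and the rule of each $U^b_{t,i}$ once, and use the rule of $V^b_{t,i}$ exactly $\lfloor a_t/2^{s-i}\rfloor$ times. For every $b$ and $t$, use the rule of $X^b_{t,i}$ as many times as the load put in bin $b$ by the items before $t$. Use no other rule.

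Conversely, take a solution of (1). Put each item $t$ in some bin $b$ for which $S_t\to U^b_{t,0}$ is used. By induction along the rules, the numbers just listed are lower bounds on the $z_\tau$. The rule of $X^b_{n+1,0}$ then shows that bin $b$ has load at most $A$.

*The allocation instance.* Number the places $1,2,\dots$ in lexicographic order of $(t,i)$, with $S_t$ just before the places indexed $(t,0)$. The outputs of a rule with input $p$ then lie in $\{p+1,\dots,p+6k\}$. Put
$$\beta_p=4^{-p},\qquad \mu=4^{-6k}/2,\qquad \epsilon=\mu^2/2.$$
Let $J_\tau$ be the multiset consisting of the input and outputs of $\tau$, and let $\beta(J_\tau)$ be the sum of their $\beta$-values.

For each rule $\tau$, create $A$ tasks of demand $|J_\tau|$ and weight $\beta(J_\tau)+\mu\beta_{\mathrm{in}(\tau)}$. For each place $p$, create $A$ resources per occurrence of $p$ in the multisets $J_\tau$. Of these, $m_p+A\sum_\tau\mathrm{out}_\tau(p)$ are *dear* and cost $(1+\mu)\beta_p$. The others are *plain* and cost $\beta_p$. The instance has polynomial size, and every allocation uses all the resources.

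Suppose a packing exists, and take $z$ satisfying (1) with equality. Give $z_\tau$ tasks of rule $\tau$ a dear resource from the input place and plain resources from the output places. Give its other tasks a plain input and dear outputs. By (1), this uses exactly the available dear resources. The $\beta$-values of the outputs sum to at most half that of the input, so $\gamma\le1$.

Now suppose that some allocation has $\gamma\le1+\epsilon$. Consider a task of a rule $\tau$ with input $p$. Its weight is at most $2\beta_p$, so it pays at most
$$\beta(J_\tau)+(\mu+\mu^2)\beta_p.\tag{2}$$
Every member of $J_\tau$ has $\beta$-value at least $2\mu\beta_p$.

Let $J'$ be the multiset of places of the task's resources. If $J'\ne J_\tau$, sort both multisets by decreasing $\beta$ and consider the first position where they differ. The two values there differ by a factor of at least 4, and each list has at most three terms. If $J'$ had the larger value, then $\beta(J')\ge\beta(J_\tau)+2\mu\beta_p$, contrary to (2). So $J'$ has the smaller value, and $\beta(J')<\beta(J_\tau)$. But $\beta(J')$ and $\beta(J_\tau)$ have the same sum over all tasks. Hence $J'=J_\tau$ for every task.

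A task with both a dear input and a dear output would pay at least $\beta(J_\tau)+(\mu+2\mu^2)\beta_p$, again contrary to (2). Let $z_\tau$ count the tasks of rule $\tau$ with a dear input. Counting the dear resources of place $p$ gives
$$m_p+A\sum_\tau\mathrm{out}_\tau(p)\le\sum_{\tau:\,\mathrm{in}(\tau)=p}z_\tau+\sum_\tau\mathrm{out}_\tau(p)(A-z_\tau).$$
This is (1), so a packing exists.

A $(1+\epsilon)$-approximation therefore decides the packing instance, and $\epsilon$ depends only on $k$. ∎

## III. Guessing $\gamma$, Blocks and the MILP Formulation

Let $q$ be the least power of two with $q\ge\max(512,10/\epsilon)$. Logarithms are to base 2. Put
$$\delta=1/q,\qquad \rho=q^{10},\qquad K=2q^7,\qquad w=30q\log q .$$
Note that $40\log q\le q$.

A *value* is a number $2^a(1+b/q)$ with $a,b\in\mathbb Z$ and $0\le b<q$. Every interval $(x,2x]$ with $x>0$ contains $q$ values. Rounding a positive number up to a value multiplies it by at most $1+\delta$. A number in $[\rho^\ell,\rho^{\ell+1})$ has *level* $\ell$. Each level contains $10q\log q$ values, so three levels contain $w$.

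***Guessing $\gamma$:*** A *rounded instance* has exactly $N$ resources and a budget $B_j$ for each task. All its costs and budgets are values of at least 1. It is *regular* if equal demands have equal budgets. An allocation is *roomy* if $C_j\le(1-2\delta)B_j$ for all $j$.

**Lemma 2:** Suppose a procedure finds an allocation with $C_j\le(1+3\delta)B_j$ for all $j$ in every rounded instance that has a roomy allocation. Then $\mathrm{poly}(q,L)$ calls to it give a $(1+\epsilon)$-approximation. If the input is regular, all calls are on regular instances.

*Proof:* Some optimal allocation uses the $N$ cheapest resources, so discard the others. If all remaining costs are zero, any allocation is optimal. Otherwise the optimum $\gamma^*$ lies between $c_{\max}/W_{\max}$ and $Nc_{\max}/W_{\min}$. Try every value $\gamma$ from the lower bound to twice the upper bound, and keep the best allocation found. One guess satisfies $\gamma^*\le\gamma\le(1+\delta)\gamma^*$.

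For a guess $\gamma$, replace $c_i$ by $\max(c_i,\delta\gamma W_{\min}/N)$ rounded up to a value. Let $B_j$ be $(1+\delta)^2\gamma W_j/(1-2\delta)$ rounded up to a value. This preserves regularity. Scaling by a common power of two makes all numbers at least 1, and we suppress this factor.

For the good guess, an optimal allocation now charges task $j$ at most $(1+\delta)^2\gamma W_j$, so it is roomy. The allocation returned has objective at most
$$\frac{(1+3\delta)(1+\delta)^4}{1-2\delta}\,\gamma^*\le(1+10\delta)\gamma^*\le(1+\epsilon)\gamma^*.\qquad∎$$

Fix a rounded instance from now on. The level of a resource is that of its cost, and the level of a task is that of its budget. All levels lie in $\{0,\dots,H\}$, with $H\le\mathrm{poly}(q,L)$. Let $r_h$ be the number of resources of level at most $h$ minus the total demand of the tasks of level at most $h$. In particular, $r_{-1}=r_H=0$.

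**Definition 3:** A *profile at $h$* is a multiset of $r_h$ values from $[\rho^{h-2},\rho^{h+1})$. Let $P$ and $Q$ be profiles at $g$ and $h$, where $g<h$. The *block* $(g,P,h,Q)$ consists of:

- the tasks and resources with levels in $(g,h]$;
- one *virtual resource* for each member of $P$, with that member as its cost;
- one *outlet* for each member of $Q$, with that member as its *cap*.

A *solution* of the block uses each of its real and virtual resources once. It gives $D_j$ of them to each task $j$, and it gives each outlet one resource whose cost is at most the cap.

Outlets hold the resources that are passed on to higher tasks. They reappear as virtual resources in the next block.

Define
$$\Lambda=\{\mathrm{level}(B_j)-2:\ D_j<K+\rho^4\}$$
if the instance is regular, and $\Lambda=\emptyset$ otherwise. In a regular instance the demand determines the budget, so $|\Lambda|<K+\rho^4$ in both cases. A level $\ell\in(g,h]$ is *exact* in the block if $\ell\ge h-2$ or $\ell\in\Lambda$. Otherwise it is *relaxed*.

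A value $v$ is *small* for a budget $B$ if $v\le\delta B$, and *large* if $\delta B<v\le B$. There are $q\log q$ large values. A *configuration* for $B$ is a multiset $F$ of large values with total cost $c(F)\le B$. We write $F(v)$ for the multiplicity of $v$. Since $|F|<q$, there are $2^{O(q\log q)}$ configurations.

A *signature* for $B$ is a pair $\sigma=(u,k)$ with $u\in\{0,\delta B,\dots,B\}$ and $k\in\{0,\dots,q-1\}$. The signature $\sigma(F)$ of a configuration has $k=|F|$, and its $u$ is $B-c(F)$ rounded up to a multiple of $\delta B$.

Two tasks belong to the same *group* if they have the same budget and the same $\min(D_j,q^2+q)$. Each level has at most $20q^3\log q$ groups.

The program for a block is shown in Figure 1. The index $v$ ranges over the values in $[\rho^{g-2},\rho^{h+1})$, and $n_v$ is the number of real and virtual resources of cost $v$ in the block. All variables are nonnegative:

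- $Y_{GF}$ is the number of tasks of group $G$ that use configuration $F$.
- $y_{j\sigma}$ is the extent to which task $j$ uses signature $\sigma$.
- $x_{j\sigma v}$ is the amount of value $v$ that $j$ receives under $\sigma$. It exists only if $v$ is small for $B_j$.
- $z_{ov}$ is the amount of value $v$ in outlet $o$. It exists only if $v$ is at most the cap of $o$.

| | Constraint | Range |
|---|---|---|
| M1 | $\sum_\sigma y_{j\sigma}=1$ | all $j$ |
| M2 | $\sum_vx_{j\sigma v}=(D_j-k)y_{j\sigma}$ and $\sum_v v\,x_{j\sigma v}\le u\,y_{j\sigma}$ | all $j$, $\sigma=(u,k)$ |
| M3 | $\sum_{F:\sigma(F)=\sigma}Y_{GF}=\sum_{j\in G}y_{j\sigma}$ | all $G,\sigma$ |
| M4 | $\sum_vz_{ov}=1$ | all $o$ |
| M5 | $\sum_{G,F}F(v)Y_{GF}+\sum_{j,\sigma}x_{j\sigma v}+\sum_oz_{ov}=n_v$ | all $v$ |
| M6 | $\sum_{v<\rho^{\ell-1}}\big(\sum_{j:B_j\ge\rho^{\ell+2}}\sum_\sigma x_{j\sigma v}+\sum_oz_{ov}\big)\ge K$ | relaxed $\ell$ |
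| M7 | $Y_{GF}\in\mathbb Z$ | $G$ of exact level, all $F$ |

Fig. 1. The mixed integer program of a block.

We call the left side of M6 the *reserve* of level $\ell$.

**Lemma 4:** In time $2^{\mathrm{poly}(q)}L^{O(1)}$ one can find a feasible point of the program or decide that it has none.

*Proof:* We use two published results.

- If a vector is a nonnegative integer combination of vectors in $\mathbb Z^d$ with entries of absolute value at most $M$, then it is such a combination of at most $2d\log(4dM)$ of them [2].
- An MILP of encoding length $s$ with $t$ integer variables can be solved in time $2^{\mathrm{poly}(t)}s^{O(1)}$ [8], [10].

For a fixed group $G$, the variables $Y_{GF}$ occur in at most $q(q+1)+q\log q\le2q^2$ equations, all in M3 and M5. Their coefficients are integers in $[0,q]$. By the first result, a feasible program has a feasible point in which each group of exact level uses at most $4q^2\log(8q^3)$ configurations.

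There are at most $(|\Lambda|+3)\cdot20q^3\log q=\mathrm{poly}(q)$ such groups. Enumerate the $2^{\mathrm{poly}(q)}$ choices of their supports. Each choice leaves $\mathrm{poly}(q)$ integer variables, and the second result applies. ∎

## IV. MILP Rounding Algorithm

We now turn a feasible point of the program into a solution of the block.

A *bundle* is a nonnegative real vector $S$ indexed by values. Its *mass* is $|S|=\sum_vS(v)$, and its *cost* is $c(S)=\sum_vvS(v)$. Order the signatures lexicographically, with $u$ first. The next lemma lets us give later signatures to larger demands.

**Lemma 5:** Let $j,j'$ be tasks of one group, with budget $B$ and $D_j\ge D_{j'}$. Let $(u,k)<(u',k')$ be signatures. Suppose bundles $S,S'$ satisfy
$$|S|=D_j-k,\quad c(S)\le u,\qquad |S'|=D_{j'}-k',\quad c(S')\le u'.$$
Then $S+S'=T+T'$ for bundles $T,T'$ with
$$|T|=D_j-k',\quad c(T)\le u',\qquad |T'|=D_{j'}-k,\quad c(T')\le u.$$

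*Proof:* If $D_j=D_{j'}$, take $T=S'$ and $T'=S$. Otherwise both demands are at least $q^2+q$, so $|S|,|S'|\ge q^2$. Put $Z=S+S'$.

Scaling down $S$ gives a bundle $T'_1\le Z$ of mass $D_{j'}-k$ and cost at most $u$.

There is also a bundle $T_2\le Z$ of mass $D_j-k'$ and cost at most $u'$. If $k\le k'$, we obtain it by scaling down $S$. If $k>k'$, the lexicographic order forces $u'\ge u+\delta B$. We then take $T_2=S+\frac{k-k'}{|S'|}S'$, whose cost is at most $u+(q/q^2)B\le u'$.

The bundle $T'_2=Z-T_2$ has mass $D_{j'}-k$ and cost at least $c(Z)-u'$. Since $c(Z)-u'\le u$, some convex combination $T'$ of $T'_1$ and $T'_2$ has its cost in $[c(Z)-u',u]$. Take this $T'$ and $T=Z-T'$. ∎

### A. Description of the Rounding Algorithm

*Step 1: Reduce the number of configurations.* For each group $G$ of relaxed level, fix all other variables and replace $(Y_{GF})_F$ by a basic nonnegative solution of the at most $2q^2$ equations in which it occurs. The group now uses at most $2q^2$ configurations.

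*Step 2: Sort each group.* Rank the tasks of each group by nondecreasing demand, with ties broken arbitrarily, and rank its signatures in lexicographic order. Keeping $Y$ fixed, maximize
$$\sum_{j,\sigma}\mathrm{rank}(j)\,\mathrm{rank}(\sigma)\,y_{j\sigma}$$
subject to M1–M6. This is a feasible and bounded linear program.

A *crossing* consists of tasks $j,j'$ of one group and signatures $\sigma<\sigma'$ such that $\mathrm{rank}(j)>\mathrm{rank}(j')$ and $\theta=\min(y_{j\sigma},y_{j'\sigma'})>0$. The optimum has no crossing. If it had one, we could apply Lemma 5 to $S=x_{j\sigma\cdot}/y_{j\sigma}$ and $S'=x_{j'\sigma'\cdot}/y_{j'\sigma'}$, and make these changes:

- subtract $\theta$ from $y_{j\sigma}$ and $y_{j'\sigma'}$, and subtract $\theta S$ and $\theta S'$ from their respective $x$-vectors;
- add $\theta$ to $y_{j\sigma'}$ and $y_{j'\sigma}$, and add $\theta T$ and $\theta T'$ to their respective $x$-vectors.

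The two tasks have the same budget, so all constraints, including M6, would be preserved. The objective would strictly increase.

For each group $G$, lay out its tasks in rank order as unit intervals covering $[0,|G|]$. On the same segment, lay out its configurations in signature order as intervals of lengths $Y_{GF}$. These lengths sum to $|G|$ by M1 and M3. Let $\lambda_{jF}$ be the length of the overlap of the intervals of $j$ and $F$.

A nonnegative matrix without crossings is determined by its row and column sums. Indeed, its first entry must be the smaller of the first row sum and the first column sum, and one continues by induction. Therefore $y_{j\sigma}=\sum_{F:\sigma(F)=\sigma}\lambda_{jF}$.

Give task $j$ the *large part* $\sum_F\lambda_{jF}F$ and the *small part* $\sum_\sigma x_{j\sigma\cdot}$. By M2 and the definition of a signature, the two parts together have mass $D_j$ and cost at most $(1+\delta)B_j$. Give outlet $o$ the bundle $z_{o\cdot}$. By M5, each value $v$ is used exactly $n_v$ times in total.

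Call $j$ *split* if $\lambda_{jF}>0$ for more than one $F$. The large part of an unsplit task is a single configuration. By M7, exact levels have no split tasks. By Step 1, every other group has at most $2q^2$. The large parts of the split tasks of any one level therefore have total mass at most
$$20q^3\log q\cdot2q^2\cdot q\le q^7.\tag{3}$$

*Step 3: Trade with the reserve.* Process the relaxed levels $\ell$ in increasing order. The current reserve of $\ell$ is the mass of values below $\rho^{\ell-1}$ held by outlets and by tasks of level at least $\ell+2$. Exchange the large parts of all split tasks of level $\ell$ for an equal mass from this reserve. Each task or outlet involved receives as much mass as it gives up.

We check that the reserve is large enough. The values sent upward from level $\ell$ are below $\rho^{\ell+1}$. They are thus below the reserve threshold $\rho^{\ell'-1}$ of every level $\ell'\ge\ell+2$, as are the values they replace. So the trade leaves the reserves of all those levels unchanged. By (3), it lowers the reserve of level $\ell+1$ by at most $q^7$. Every relaxed level therefore still has a reserve of at least $K-q^7=q^7$ when its turn comes, and this suffices by (3).

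Each split task of level $\ell$ receives values below $\rho^{\ell-1}$. These are small for it, and cheaper than the values it gives up. A task of level at least $\ell+2$ receives values below $\rho^{\ell+1}$, which are small for it. Outlet caps are respected, because a relaxed level has $\ell\le h-3$, and so $\rho^{\ell+1}\le\rho^{h-2}$.

*Step 4: Round the small values.* Give each unsplit task actual resources that form its configuration. The remaining supply of each value is an integer. The remaining bundle of each task has integer mass and contains only values that are small for that task.

As in [13], sort each such bundle by decreasing value and cut it into consecutive *slots* of mass 1. Treat each outlet as one more slot. We now have a fractional transportation plan from values to slots, with integer supplies and demands. By integrality of flows, there is an integral plan whose support is contained in that of the fractional one. Compute it and assign the resources accordingly.

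### B. Cost Incurred by the Rounding

**Theorem 6:** From a feasible point of the program of a block, one can compute in time $2^{\mathrm{poly}(q)}L^{O(1)}$ a solution of the block in which every task $j$ pays at most $(1+3\delta)B_j$.

*Proof:* The steps above meet every demand and cap, and they take time polynomial in the size of the program. Let $j$ have level $m$. After Step 2 it pays at most $(1+\delta)B_j$. By (3), Step 3 adds at most
$$\sum_{\ell\le m-2}q^7\rho^{\ell+1}\le2q^7\rho^{m-1}\le\delta B_j.$$
In Step 4, the resource in the first slot of $j$ costs at most $\delta B_j$. The resource in any later slot costs no more than the fractional contents of the preceding slot. So Step 4 adds at most $\delta B_j$. ∎

## V. The Approximation Schemes

### A. Description of the Algorithm

For regular instances we use only a sparse family of profiles. Put $\eta=\delta/(2\rho^3)$, and let $t_h$ be the largest value of level $h$.

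**Definition 7:** An integer is *round* if it equals $a2^e$ for integers $0\le a<2/\eta$ and $e\ge0$. A profile at $h$ is *coarse* if every value other than $t_h$ has round multiplicity in it.

For each integer $n\ge0$ there is a round $n'$ with $(1-\eta)n\le n'\le n$. If $n<2/\eta$, take $n'=n$. Otherwise choose $e$ with $1/\eta\le n/2^e<2/\eta$, and take $n'=2^e\lfloor n/2^e\rfloor$.

**Algorithm 1** (for a rounded instance)

1. Create a node $(h,Q)$ for each $-1\le h\le H$ and each profile $Q$ at $h$. If the instance is regular, use only coarse profiles.
2. For $g<h$, add the arc $(g,P)\to(h,Q)$ if the program of the block $(g,P,h,Q)$ is feasible. Test this by Lemma 4.
3. Find a path from $(-1,\emptyset)$ to $(H,\emptyset)$. If there is none, report failure.
4. Apply Theorem 6 to each block on the path.
5. Going up the path, replace each virtual resource by the real resource that occupies the corresponding outlet of the preceding block.

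Every task and every real resource belongs to exactly one block of the path. The first block has no virtual resources, and the last has no outlets. The replacements in line 5 never increase a cost. Hence any path yields an allocation with $C_j\le(1+3\delta)B_j$ for all $j$.

### B. Existence of a Path

**Lemma 8:** If the rounded instance has a roomy allocation, then Algorithm 1 finds a path.

*Proof:* Fix a roomy allocation, and let $A_j$ be the set it gives to task $j$. Let $R_h$ be the set of resources of level at most $h$ that it gives to tasks of level above $h$. No task holds a resource of a level above its own, so $|R_h|=r_h$. We shall raise some costs, but the sets $A_j$ and $R_h$ stay fixed.

*Choosing the nodes.* Scan $h=0,1,\dots,H$. Call $h$ *thin* if, when it is reached, fewer than $K$ members of $R_h$ have current cost below $\rho^{h-2}$. In an irregular instance, $h$ is a *cut* if it is thin. In a regular instance, $h$ is a cut if it is thin and no task has level $h+1$. At a cut $h$, do the following.

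(a) Raise to $\rho^{h-2}$ the cost of every member of $R_h$ that is cheaper than this.

(b) If the instance is regular, treat each value $v\ne t_h$ as follows. Suppose $R_h$ has $n$ members of cost $v$, of which $n^{(j)}$ lie in $A_j$. Choose a round $n'\in[(1-\eta)n,n]$. Raise $n-n'$ of these members to cost $t_h$, taking at most $\lceil\eta n^{(j)}\rceil$ from each $A_j$. This is possible because $\sum_j\lceil\eta n^{(j)}\rceil\ge\eta n$.

Raises at earlier cuts produce costs below $t_h$. So the costs of $R_h$ now form a profile $Q_h$, which is coarse if the instance is regular. The level $H$ is a cut, with $Q_H=\emptyset$. We also count $-1$ as a cut, with $Q_{-1}=\emptyset$. We will show that the nodes $(h,Q_h)$ of consecutive cuts are joined by arcs.

*The raised costs fit the budgets.* Let $\hat c$ denote the final costs, and let task $j$ have level $m$. Operation (a) affects $j$ only at cuts $h\le m-1$, and adds at most $K\rho^{h-2}$ each time. Operation (b) affects $j$ only at cuts $h\le m-2$, because $m-1$ is not a cut in a regular instance. It involves at most $w$ values, so each time it adds at most
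$$\big(w+\eta|A_j\cap R_h|\big)\rho^{h+1}.$$
Summed over all cuts, the terms containing $K$ or $w$ amount to at most $2(K+w)\rho^{m-1}\le\delta B_j$.

If $i\in R_h$ for a cut $h$, then $\hat c_i\ge\rho^{h-2}$ by (a). The sum of $\rho^{h+1}$ over all such cuts is therefore at most $2\rho^3\hat c_i$. So the terms containing $\eta$ amount to at most $2\eta\rho^3\hat c(A_j)=\delta\hat c(A_j)$. Altogether,
$$\hat c(A_j)\le(1-2\delta)B_j+\delta B_j+\delta\,\hat c(A_j).$$
This gives $\hat c(A_j)\le B_j$. Costs only rise, so every task is within its budget throughout the scan.

*Consecutive cuts give an arc.* Let $g<h$ be consecutive cuts, and use the costs in force just after $g$ is processed. Identify the virtual resources of the block $(g,Q_g,h,Q_h)$ with $R_g$. The real resources of the block have not yet been raised. The resources of the block are then partitioned into $R_h$ and the sets $A_j$ of its tasks.

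Give $A_j$ to task $j$. Put each member of $R_h$ in the outlet whose cap is its cost after $h$ is processed. This is a solution of the block within all budgets. Recording the configuration, signature and small resources of each task gives an integral point that satisfies M1–M5 and M7.

It remains to check M6. Let $\ell$ be relaxed, so that $g<\ell\le h-3$ and $\ell\notin\Lambda$. Then $\ell+1$ is not a cut, and the costs at the time it is scanned are the ones we are using.

Suppose that $\ell+1$ were thin. Then the instance is regular and some task $j$ has level $\ell+2$. Since $\ell\notin\Lambda$, we have $D_j\ge K+\rho^4$. This task pays less than $\rho^{\ell+3}$, so fewer than $\rho^4$ of its resources cost $\rho^{\ell-1}$ or more. At least $K$ of its resources thus cost less than $\rho^{\ell-1}$, and they lie in $R_{\ell+1}$. This contradicts thinness.

Hence at least $K$ members of $R_{\ell+1}$ cost less than $\rho^{\ell-1}$. Each is a resource of the block. It is held either by an outlet or by a task of level at least $\ell+2$, for which it is small. This is M6. ∎

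### C. Approximation Ratio and Running Time

**Theorem 9:** For $0<\epsilon\le1/2$, the weighted allocation problem with unit-size resources has a deterministic $(1+\epsilon)$-approximation with running time $2^{\mathrm{poly}(1/\epsilon)}L^{O((1/\epsilon)\log(1/\epsilon))}$.

*Proof:* By Lemma 8 and Section V-A, Algorithm 1 is a procedure of the kind required by Lemma 2. This gives the ratio. A profile consists of $w$ multiplicities, each at most $N$, so the graph has at most $(H+2)(N+1)^w$ nodes. Each pair of nodes takes time $2^{\mathrm{poly}(q)}L^{O(1)}$, by Lemma 4 and Theorem 6. Finally, $q=O(1/\epsilon)$ and $w=O(q\log q)$. ∎

**Theorem 10:** For $0<\epsilon\le1/2$, the fair allocation problem with unit-size resources has a deterministic $(1+\epsilon)$-approximation with running time $2^{\mathrm{poly}(1/\epsilon)}L^{O(1)}$, where the exponent of $L$ is an absolute constant. The same holds for all regular instances of the weighted problem.

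*Proof:* The ratio follows as in Theorem 9. By Lemma 2, every rounded instance that arises is regular, so only coarse profiles are used.

There are at most $(2/\eta)(1+\log N)$ round integers in $[0,N]$. The multiplicity of $t_h$ in a profile is determined by the other multiplicities and $r_h$. Using $x^w\le w!\exp(x)$ for $x\ge0$, the number of coarse profiles at $h$ is at most
$$(2/\eta)^w(1+\log N)^w\le(2/\eta)^w\,w!\,\exp(1+\log N)\le2^{\mathrm{poly}(q)}N^2 .$$
They can be listed by running through the round multiplicities. The graph therefore has $2^{\mathrm{poly}(q)}L^{O(1)}$ nodes, and Lemma 4 and Theorem 6 give the stated time. ∎

## VI. Concluding Remarks

With unit-size resources, fair allocation has an EPTAS, and it has no fully polynomial scheme unless P = NP. Its weighted generalization has a PTAS, and it has no EPTAS unless FPT = W[1].

The polynomial in $1/\epsilon$ in our exponent has high degree, so the schemes are not practical as stated. It would be interesting to know whether this exponent can be made nearly linear. Resources of different sizes are not covered here. For them even feasibility is NP-hard, by a reduction from Partition, so a general guarantee would have to relax the demands.

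## References

[1] L. Chen, K. Jansen, W. Luo, and G. Zhang. An efficient PTAS for parallel machine scheduling with capacity constraints. In *Combinatorial Optimization and Applications (COCOA)*, 2016.

[2] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

[3] L. Epstein and A. Levin. An efficient polynomial time approximation scheme for load balancing on uniformly related machines. *Mathematical Programming*, 147:1–23, 2014.

[4] D. S. Hochbaum and D. B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. *SIAM Journal on Computing*, 17(3):539–551, 1988.

[5] K. Jansen. An EPTAS for scheduling jobs on uniform processors: Using an MILP relaxation with a constant number of integral variables. *SIAM Journal on Discrete Mathematics*, 24(2):457–485, 2010.

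[6] K. Jansen, K.-M. Klein, and J. Verschae. Closing the gap for makespan scheduling via sparsification techniques. In *ICALP*, 2016. arXiv:1604.07153.

[7] K. Jansen, S. Kratsch, D. Marx, and I. Schlotter. Bin packing with fixed number of bins revisited. *Journal of Computer and System Sciences*, 79(1):39–49, 2013.

[8] R. Kannan. Minkowski's convex body theorem and integer programming. *Mathematics of Operations Research*, 12(3):415–440, 1987.

[9] H. Kellerer and V. Kotov. A 3/2-approximation algorithm for $k_i$-partitioning. *Operations Research Letters*, 39(5):359–362, 2011.

[10] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8(4):538–548, 1983.

[11] K. Mukherjee, P. Dutta, G. Raravi, T. Balasubramaniam, K. Dasgupta, and A. Singh. Fair resource allocation for heterogeneous tasks. In *IPDPS*, 2015.

[12] B. Saha and A. Srinivasan. A new approximation technique for resource-allocation problems. In *Innovations in Computer Science (ICS)*, 2010.

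[13] D. B. Shmoys and É. Tardos. An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62:461–474, 1993.
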